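# A Majorizing Measure Theorem for Mixtures of GAN Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality between a generative adversarial network (GAN) and a divergence minimization problem requires a convex set of discriminators, and a set of neural nets is seldom convex. Farnia and Tse therefore proposed averaging several nets. They showed that $O(k\epsilon^{-2}\log(1/\epsilon))$ bounded Lipschitz nets on a $k$-dimensional ball reproduce any member of the convex hull to accuracy $\epsilon$. We ask how many nets are really needed, and which property of the input domain decides this number.

We answer the question for every compact metric domain. Split the domain into $m$ pieces so that the largest majorizing measure functional of a piece is as small as possible. The worst-case error of an $m$-net mixture is this value divided by $\sqrt m$, up to universal constant factors in the error and in $m$. For equally weighted mixtures, the same quantities determine the error within a factor of order $\log m$. On the unit ball with $k\ge3$, the optimal number of equally weighted nets is $\Theta(k\epsilon^{-2k/(k+2)})$. The GAN with an adversarially trained discriminator needs this many nets to approximate its objective, whereas vanilla GAN needs only $\Theta(\epsilon^{-k/(k+2)})$.

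## 1 Introduction

A GAN [1] learns a distribution $P_{\mathbf X}$ through a game between a generator $G$ and a discriminator $D$. Farnia and Tse [2] described what this game does when $D$ is restricted to a set $\mathcal F$. Let $d$ be a non-negative divergence that is convex and lower semicontinuous in its second argument, and put $d^*_P(D)=\sup_Q\{\mathbb E_Q[D]-d(P,Q)\}$. For a convex set $\mathcal F$ of continuous functions on a compact domain $\mathcal X$, they proved

$$
\sup_{D\in\mathcal F}\Big\{\mathbb E_{P_{\mathbf X}}[D]-d^*_{P_{G(\mathbf Z)}}(D)\Big\}
=\min_Q\Big\{d(P_{G(\mathbf Z)},Q)+\sup_{D\in\mathcal F}\big(\mathbb E_{P_{\mathbf X}}[D]-\mathbb E_Q[D]\big)\Big\}.\tag{1}
$$

To apply (1) to neural nets, they pass to the convex hull and approximate its members by finite averages. For $L$-Lipschitz nets bounded by $M$ on a ball of radius $R$ in $\mathbb R^k$, their Theorem 4 obtains uniform error $\epsilon$ with

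$$
m=O\Big(\frac{M^2k\log(LR/\epsilon)}{\epsilon^2}\Big)\tag{2}
$$

nets, chosen by independent sampling.

How many nets does convexity really cost? The bound (2) comes with no lower bound, and it sees the domain only through an enclosing ball. Generic chaining [3] replaces the dimension factor by the complexity of the actual domain. It still analyzes independent sampling, however, and so keeps the exponent $\epsilon^{-2}$.

We show that the correct quantity is the complexity of a single piece in the best division of the domain into $m$ pieces. We call it the *partition width* $\Gamma_m$. The worst-case error of an $m$-net mixture is governed by $\Gamma_m/\sqrt m$ from both sides, with no regularity assumption on the domain. The main step is a packing–covering dichotomy. A metric space either splits into few simple pieces, or contains many complex subsets on which Lipschitz functions can be prescribed separately.

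We then determine how much of the GAN objective is lost by using a finite mixture. For $1$-Lipschitz nets on the unit ball, $k\ge3$, and $\epsilon$ below a universal constant, the worst-case numbers of equally weighted nets are as follows. Each entry is sharp up to universal constants.

| Quantity approximated within $\epsilon$ | Number of nets |
|---|---|
| A member of the convex hull, uniformly | $k\,\epsilon^{-2k/(k+2)}$ |
| Wasserstein GAN objective | $1$ |
| Vanilla GAN objective | $\epsilon^{-k/(k+2)}$ |
| Objective of the hybrid $d_{\mathrm{JSD},W_2}$ of [2] | $k\,\epsilon^{-2k/(k+2)}$ |

## 2 Mixtures and Complexity Measures

Throughout, $(\mathcal X,\rho)$ is a compact metric space of diameter $\Delta$, and $B(x,r)$ is a closed ball. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

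### 2.1 Discriminator mixtures

Call a set $\mathcal F$ of functions *admissible* if its members are $1$-Lipschitz and bounded in absolute value by $\Delta$. Define

$$
\mathsf E_m=\sup_{\mathcal F\text{ admissible}}\ \sup_{D\in\operatorname{conv}\mathcal F}\ \inf_{\hat D}\|D-\hat D\|_\infty ,
$$

where $\hat D$ ranges over convex combinations of at most $m$ members of $\mathcal F$. Define $\mathsf U_m$ in the same way for *uniform* mixtures $\hat D=\frac1m\sum_{i=1}^mh_i$, with repetitions allowed. Clearly $\mathsf E_m\le\mathsf U_m$. Infinite convex combinations are uniform limits of finite ones, so including them changes nothing.

The setting of (2), with $M\le LR$, corresponds to the metric

$$
\rho(x,x')=\min\{L\|x-x'\|_2,\ 2M\}.\tag{3}
$$

The classes in (2) are admissible for this metric, and halving an admissible class gives a class as in (2).

Our lower bounds use finite classes. On Euclidean domains, Lipschitz functions can be approximated uniformly by ReLU nets with the same Lipschitz bound [4]. The lower bounds therefore also hold for ReLU nets with a common architecture, which may depend on $m$.

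### 2.2 Majorizing measures and Gaussian width

For a finite set $S\subset\mathcal X$, let

$$
\gamma(S)=\inf_\mu\max_{x\in S}\int_0^\infty\sqrt{\log\frac1{\mu(B(x,r))}}\,dr ,
$$

where $\mu$ ranges over probability measures on $S$, and put $\gamma(\emptyset)=0$. This is equivalent to Talagrand's $\gamma_2$ functional. For the Euclidean metric, the majorizing measure theorem [3] gives $\gamma(S)\asymp w(S)$. Here $w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$, with $g$ standard Gaussian, is the Gaussian width.

### 2.3 Partition width

For $A\subset\mathcal X$, put

$$
\gamma^{(m)}(A)=\sup\{\gamma(S):S\subset A,\ |S|\le2^m\}.
$$

The *partition width* of $\mathcal X$ is

$$
\Gamma_m=\inf_{\mathcal X=A_1\cup\dots\cup A_m}\ \max_{j\le m}\gamma^{(m)}(A_j).
$$

## 3 Mixture approximation: a partition width characterization

**Theorem 1.** *There are universal integers $K_0,K_1$ such that, for every compact metric space and every $m\ge1$,*

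$$
\mathsf E_{K_0m}\le C\,\frac{\Gamma_m}{\sqrt m},\qquad
\mathsf E_m\ge c\,\frac{\Gamma_{K_1m}}{\sqrt m}.
$$

All proofs are in the Appendix. To read Theorem 1 as a count of nets, let $m^*(\epsilon)$ be the least $m$ with $\Gamma_m\le\epsilon\sqrt m$. The number of nets needed for accuracy $\epsilon$ then lies between $c\,m^*(C\epsilon)$ and $C\,m^*(c\epsilon)$.

With equal weights, all coarser partitions matter as well.

**Theorem 2.** *For every compact metric space and every $m\ge1$,*

$$
\frac cm\max_{1\le2^j\le m}2^{j/2}\Gamma_{2^j}\ \le\ \mathsf U_m\ \le\ \frac Cm\sum_{1\le2^j\le m}2^{j/2}\Gamma_{2^j}.
$$

The two sides differ by at most a factor $C\log(2m)$. They agree up to constants whenever the terms grow or decay geometrically.

On Euclidean domains the partition width has a simpler form.

**Corollary 1.** *If $\mathcal X\subset\mathbb R^k$, $\rho(x,x')=L\|x-x'\|_2$ and $m\ge k$, then*

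$$
\Gamma_m\asymp L\inf_{\mathcal X=A_1\cup\dots\cup A_m}\max_{j\le m}w(A_j).
$$

## 4 The characterization applied to different domains

### 4.1 Euclidean balls

The next result is the sharp form of (2). Write $\log_+=\max\{0,\log\}$.

**Theorem 3.** *Let $\mathcal X$ be the ball of radius $R$ in $\mathbb R^k$ with the metric (3), where $M\le LR$. Put*

$$
\varepsilon_m=\min\{M,\,LR\,m^{-1/k}\}\cdot\min\left\{1,\sqrt{\frac{k+\log_+\!\big((LR/M)^k/m\big)}m}\right\}.
$$

*Then $\mathsf E_m\asymp\varepsilon_m$ for all $k\ge1$, and $\mathsf U_m\asymp\varepsilon_m$ for all $k\ge3$.*

*When $M=LR$, we also have $\mathsf U_m\asymp M/m$ for $k=1$, and*

$$
cM\frac{\sqrt{\log(2m)}}m\le\mathsf U_m\le CM\frac{\log(2m)}m\qquad\text{for }k=2.
$$

For $M=LR$ and $m\ge k$, the error is $\varepsilon_m=M\sqrt k\,m^{-1/2-1/k}$. In the plane this gives $\mathsf E_m\asymp M/m$, so equal weights lose an unbounded factor there. We have not determined the exact power of the logarithm in that loss.

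### 4.2 Ellipsoids and finite domains

**Example 1.** Let $\mathcal X\subset\mathbb R^k$ be an ellipsoid with semi-axes $a_1\ge\dots\ge a_k>0$ and the Euclidean metric. Choose $\theta\le a_1$ so that $\sum_i\log_+(a_i/\theta)=\log m$. For $m\ge Ck$,

$$
\mathsf E_m^2\asymp\frac1m\sum_{i=1}^k\min\{a_i,\theta\}^2 .
$$

The sum is the reverse water-filling formula for the distortion of a Gaussian source with variances $a_i^2$ at rate $\log m$.

**Example 2.** For $N$ points at mutual distance one, a balanced partition is optimal up to constants. It gives $\Gamma_m\asymp\sqrt{\min\{m,\log\lceil N/m\rceil\}}$. Theorem 1 thus contains the Spencer-type approximate Carathéodory rate in $\ell_\infty^N$ [5, 6].

## 5 Finite mixtures in GAN objectives

Fix a generator and let $V(D)$ be the discriminator's objective. We allow a free output bias, as the f-GAN duality in [2] requires, and define the *mixture gap*

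$$
\operatorname{gap}_m=\sup_{D\in\operatorname{conv}\mathcal F,\ b\in\mathbb R}V(D+b)\ -\sup_{h_1,\dots,h_m\in\mathcal F,\ b\in\mathbb R}V\Big(\frac1m\sum_{i=1}^mh_i+b\Big).
$$

For the objective in (1), this is the amount by which the $m$-net game falls short of the divergence problem for $\operatorname{conv}\mathcal F$. It is at most $2\mathsf U_m$, because that objective is $2$-Lipschitz in the uniform norm. For Wasserstein GAN the objective is linear and the gap is zero.

The upper bounds below hold for every generator, so they also bound the change in the minimax value.

### 5.1 Smooth objectives: vanilla GAN and f-GAN

Consider

$$
V(D)=\mathbb E[\phi(D(\mathbf X))]+\mathbb E[\psi(D(G(\mathbf Z)))],\tag{4}
$$

where $\phi'$ and $\psi'$ are $\beta$-Lipschitz. Vanilla GAN has $\phi(u)=\log\sigma(u)$ and $\psi(u)=\log\sigma(-u)$, where $\sigma$ is the sigmoid, so $\beta=1/4$. An f-GAN with a smooth conjugate has $\phi(u)=u$ and $\psi=-f^*$. Let $r_n$ be the least radius with which $n$ balls cover $\mathcal X$.

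**Theorem 4.** *For the objective (4) and every admissible $\mathcal F$,*

$$
\operatorname{gap}_m\le\frac{C\beta}{m^2}\sum_{n=1}^mr_n^2 .
$$

*For vanilla GAN on the Euclidean unit ball of $\mathbb R^k$, the supremum of $\operatorname{gap}_m$ over admissible classes and pairs of distributions is, up to universal constants,*

$$
\tau_k(m)=\begin{cases}m^{-2},&k=1,\\ m^{-2}\log(2m),&k=2,\\ m^{-1-2/k},&k\ge3.\end{cases}
$$

### 5.2 Transport objectives: adversarially trained discriminators

Now consider

$$
V(D)=\mathbb E[D(\mathbf X)]-\mathbb E\Big[\sup_{x\in\mathcal X}\big\{f^*(D(x))-\|x-G(\mathbf Z)\|_2^2\big\}\Big].\tag{5}
$$

The choice $f^*(u)=u$ gives the quadratic Wasserstein GAN. The Jensen–Shannon conjugate $f^*(u)=-\frac12\log(2-e^{2u})$, taken to be $+\infty$ for $u\ge\frac12\log2$, gives the adversarially trained GAN associated with $d_{\mathrm{JSD},W_2}$ in [2, Theorem 8].

**Theorem 5.** *Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^k$, and let $m\ge k\ge3$. For either choice of $f^*$ in (5), the supremum of $\operatorname{gap}_m$ over admissible classes and pairs of distributions is, up to universal constants,*

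$$
\sqrt k\,m^{-1/2-1/k}=\sqrt{k\,\tau_k(m)}.
$$

The two theorems differ because an unbiased approximation error enters (4) only at second order. In (5), the perturbing player can move to the point where that error is largest.

## 6 Related Work

Mixtures of networks were used by Arora et al. [7] to obtain approximate equilibria through independent sampling. Zhang et al. [8] bound a minimax gap by $O(1/m)$ using $m$ generators. For the gap studied here, Maurey's sampling argument [9] gives $O(1/m)$ for smooth objectives. Theorem 4 replaces this by the optimal rate for Lipschitz classes. Its rounding procedure is a version of the cube method of Deville and Tillé [10].

The closest work concerns approximate Carathéodory theorems. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [11] characterize vector balancing constants of general convex bodies up to a logarithm of the dimension. Reis and Rothvoss [6] derive Carathéodory bounds from discrepancy and apply them to $\ell_p$ balls. Matoušek [12] and Siegel [13] obtain optimal rates for zonoids and shallow ReLU networks, and the weight-reduction step in our upper bound follows their approach. Chaining has been combined with discrepancy by Mendelson [14] and by Bozzai and Rothvoss [15]. The exponent $2k/(k+2)$ appears, with logarithms, in Phillips' upper bound for translates of a Lipschitz kernel [16].

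Our upper bounds build on these methods, and random instances are a standard source of lower bounds for sparse mixtures [17]. To our knowledge, the two-sided characterization for arbitrary metric spaces is new, as is the dichotomy behind it (Lemma 3).

## 7 Appendix

### 7.1 Tools

Besides textbook inequalities and McShane's extension theorem, we use four published results.

**Chaining** [3, Chapter 2]. Suppose a process on a finite set $S$ satisfies $\Pr(|Z_x-Z_y|>u\rho(x,y))\le2e^{-u^2/2}$ for all $x,y\in S$ and $u>0$. Then $\max_{x,y}|Z_x-Z_y|$ has subgaussian norm at most $C\gamma(S)$.

**Separated trees** [3, Section 3.1]. For every finite $S$ with $|S|\ge2$, there is a finite rooted tree whose leaves are distinct points of $S$. Each internal node $v$ has $N_v$ children and a scale $\ell_v>0$, with the following properties.

- Scales decrease by a factor of at least four from a node to an internal child.
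- Leaves below different children of $v$ are at distance at least $\ell_v$.
- Every root-to-leaf path satisfies $\sum_v\ell_v\sqrt{\log N_v}\ge c\gamma(S)$.

**Gaussian correlation** [18]. Under a centered Gaussian measure, the measure of an intersection of closed symmetric convex sets is at least the product of their measures.

**Partial coloring** [19]. There are universal $\alpha,\eta>0$ such that the following holds for all sufficiently large $n$. Let $H\subset\mathbb R^n$ be a subspace of codimension at most $\alpha n$. Let $K\subset H$ be closed, symmetric and convex, with standard Gaussian measure in $H$ at least $e^{-\alpha n}$. For every $z\in(-1,1)^n$, some $z'\in(z+K)\cap[-1,1]^n$ has at least $\eta n$ coordinates in $\{-1,1\}$.

**Lemma 1.**

(a) *For finite nonempty $S'\subset S$, we have $\gamma(S')\le2\gamma(S)$ and $\gamma(S)\le\operatorname{diam}(S)\sqrt{\log|S|}$. If $S$ is $s$-separated, then $\gamma(S)\ge\frac s2\sqrt{\log|S|}$. In particular, $\operatorname{diam}(A)\le3\gamma^{(1)}(A)$ and $\Gamma_n\le\Delta\sqrt n$.*

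(b) *If $t>0$ and $\gamma^{(n)}(A)\le t$, every subset of $A$ contains a $(3t/\sqrt n)$-net of itself with fewer than $2^n$ points.*

(c) *For $q\ge n$, we have $\gamma^{(q)}(A)\le C\sqrt{q/n}\,\gamma^{(n)}(A)$.*

*Proof.* (a) A nearest-point projection onto $S'$ maps $B(x,r)$ into $B(x,2r)$ for $x\in S'$, which gives the first bound. The uniform measure gives the second. For the third, the open balls of radius $s/2$ are disjoint, so one of them has measure at most $1/|S|$.

(b) Take a maximal $(3t/\sqrt n)$-separated subset. If it had $2^n$ points, part (a) would give $\gamma^{(n)}(A)\ge\frac32t\sqrt{\log2}>t$.

(c) Let $t=\gamma^{(n)}(A)$, which we may assume positive, and let $S\subset A$ with $|S|\le2^q$. Put $\delta=3t/\sqrt n$. Take a $\delta$-net $S'$ of $S$ from (b), and a measure $\mu'$ on $S'$ whose integrals are at most $2t$. Let $\mu$ be the average of $\mu'$ and the uniform measure on $S$.

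For $x\in S$, choose $x'\in S'$ within distance $\delta$. We always have $\mu(B(x,r))\ge2^{-q-1}$. For $r>\delta$ we also have $\mu(B(x,r))\ge\frac12\mu'(B(x',r-\delta))$. Hence

$$
\gamma(S)\le\delta\sqrt{q+1}+2t+\operatorname{diam}(S)\le Ct\sqrt{q/n}.\qquad\square
$$

### 7.2 Proof of Theorem 1: the upper bound

**Lemma 2.** *There is a universal integer $C_0$ with the following property. If $t>\Gamma_q$, then $\mathcal X$ has a finite $(3t/\sqrt q)$-net $\mathcal Y$ for which the following holds.*

*Let $n\ge C_0q$, let $h_1,\dots,h_n$ be $1$-Lipschitz, let $0\le b_i\le b$, and let $z\in(-1,1)^n$. Then some $z'\in[-1,1]^n$ has at least $\eta n$ coordinates in $\{-1,1\}$ and satisfies*

$$
\sum_ib_i(z_i'-z_i)=0,\qquad\max_{\mathcal Y}\Big|\sum_ib_i(z_i'-z_i)h_i\Big|\le Cb\sqrt n\,t .
$$

*Proof.* Cover $\mathcal X$ by at most $q$ nonempty sets with $\gamma^{(q)}\le t$. Lemma 1(b) gives nets $S_j$ of these sets with $\gamma(S_j)\le t$. Put $\mathcal Y=\bigcup_jS_j$ and choose $y_j\in S_j$.

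Let $H$ consist of the vectors $v$ with $\sum_ib_iv_i=0$ and $\sum_ib_iv_ih_i(y_j)=0$ for all $j$. Its codimension is at most $q+1$. For a standard Gaussian vector $g$ in $H$, the process $\sum_ib_ig_ih_i(x)$ vanishes at each $y_j$. Its increments have variance at most $b^2n\rho(x,x')^2$. By chaining, each of the symmetric convex sets

$$
\Big\{v\in H:\max_{S_j}\Big|\sum_ib_iv_ih_i\Big|\le Cb\sqrt n\,t\Big\}
$$

has Gaussian measure at least $1/2$. By Gaussian correlation, their intersection has measure at least $2^{-q}$. Partial coloring applies to it when $C_0$ is large enough. $\square$

Fix $t>\Gamma_m$ and use Lemma 2 with $q=m$. Let $D=\sum_{i=1}^N\lambda_ih_i$ be a convex combination with positive weights.

Suppose $N\ge2C_0m$. The $n=\lceil N/2\rceil$ smallest weights are at most $2/N$. Apply the lemma to them with $b_i=\lambda_i$ and $z=0$. After negating $z'$ if necessary, at least $\eta n/2$ of its coordinates equal $-1$. Replace these $n$ weights by $\lambda_i(1+z_i')$. The result is a convex combination with at most $(1-\eta/4)N$ terms, and it differs from the previous one by at most $Ct/\sqrt N$ on $\mathcal Y$.

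Repeat until fewer than $2C_0m$ terms remain. The errors on $\mathcal Y$ are dominated by a geometric series with sum at most $Ct/\sqrt m$. The initial and final functions are both $1$-Lipschitz, so passing from $\mathcal Y$ to $\mathcal X$ adds at most $6t/\sqrt m$. Letting $t\downarrow\Gamma_m$ proves the upper bound with $K_0=2C_0$. $\square$

### 7.3 Proof of Theorem 1: the lower bound

Call finite sets $S_1,\dots,S_N$ with base points $y_j\in S_j$ *decoupled* if they have the following extension property. Whenever $u_j:S_j\to\mathbb R$ are $1$-Lipschitz with $u_j(y_j)=0$, some $18$-Lipschitz function on $\mathcal X$ agrees with $u_j$ on $S_j$ for every $j$.

**Lemma 3 (packing or covering).** *For all integers $n,N\ge1$ and every $t>0$, at least one of the following holds.*

(i) *There are $N$ decoupled sets with $|S_j|\le2^n+1$ and $\gamma(S_j)\ge t/2$.*

(ii) *The space $\mathcal X$ is covered by at most $4N$ sets with $\gamma^{(n)}\le Ct$.*

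*Proof.* Call a set *heavy* if its $\gamma^{(n)}$ exceeds $t$, and *light* otherwise. A heavy set contains a *witness*: a subset with at most $2^n$ points and $\gamma>t$. By Lemma 1(a), adding a base point to a witness leaves $\gamma\ge t/2$.

If $\mathcal X$ is light, (ii) holds. Otherwise let $r(x)$ be the smallest $r\in2^{\mathbb Z}$ for which $B(x,r)$ is heavy. Lemma 1(a) gives $r(x)\ge t/(2\sqrt n)$. Since $r$ is also bounded above, it takes finitely many values. The ball $B_x:=B(x,r(x)/2)$ is light.

*Step 1: pack heavy balls.* Select points $y_1,y_2,\dots$ greedily. At each step, minimize $r(y)$ among the points satisfying

$$
\rho(y,y_j)>2\big(r(y)+r(y_j)\big)\quad\text{for all earlier }j.
$$

Suppose $N$ points are selected. Let $S_j$ consist of $y_j$ and a witness in $B(y_j,r(y_j))$. For functions $u_j$ as in the definition above, and for $x\in S_i$, $x'\in S_j$ with $i\ne j$,

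$$
|u_i(x)-u_j(x')|\le r(y_i)+r(y_j)<\rho(x,x').
$$

McShane's theorem now gives (i).

Otherwise the selection stops at a set $Y$ with $|Y|<N$. Put $s(x)=\rho(x,Y)$. Given $x$, let $j$ be the first index with $\rho(x,y_j)\le2(r(x)+r(y_j))$. The point $x$ was a candidate at step $j$, so $r(y_j)\le r(x)$. Therefore

$$
s(x)\le4r(x).\tag{6}
$$

*Step 2: cover by light balls.* Start with the balls $B_y$, $y\in Y$. While some point $w$ is uncovered, add $B_w$. The radii are bounded below, so compactness ends this process. Let $W$ be the set of added centers.

If $w$ was added before $w'$, then (6) gives $\rho(w,w')>s(w)/8$. Hence $s(w')\le s(w)+\rho(w,w')\le9\rho(w,w')$. It follows that

$$
\rho(w,w')\ge\tfrac19\max\{s(w),s(w')\}\tag{7}
$$

for distinct $w,w'\in W$. The same inequality is immediate if either point is in $Y$. Thus every function on $W\cup Y$ with $|u|\le s$ is $18$-Lipschitz.

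Assign each $w\in W$ to a nearest $y\in Y$. The ball $B(w,s(w)+r(y))$ is heavy, so $r(w)\le2(s(w)+r(y))$. Since $w\notin B_y$, we also have $r(y)<2s(w)$. Hence $r(w)\le6s(w)$ and

$$
B_w\subset B(y,4s(w)).\tag{8}
$$

*Step 3: group the centers.* For each $y\in Y$, list the points assigned to it and cut the list into consecutive groups. Close a group $J$ as soon as $J\cup\{y\}$ becomes heavy.

Suppose at least $N$ groups are closed. For each of $N$ such groups, take a witness in $J\cup\{y\}$ and add the base point $y$. These sets overlap only in their base points. A $1$-Lipschitz function on one of them that vanishes at the base point satisfies $|u|\le s$. By Step 2 and McShane's theorem, the sets are decoupled, and (i) holds.

Otherwise remove the last point of each closed group. Counting the unclosed groups as well, we now have fewer than $2N$ groups $J$, each with $J\cup\{y\}$ light. The space is covered by:

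- the light balls $B_y$ with $y\in Y$;
- the light balls around the removed points;
- the unions $A_J=\bigcup_{w\in J}B_w$.

There are at most $4N$ of these sets. It remains to show that $\gamma^{(n)}(A_J)\le Ct$.

*Step 4: bound each union.* Let $S\subset A_J$ be nonempty with $|S|\le2^n$. Cover $S$ by $p\le2^n$ balls $B_{w_1},\dots,B_{w_p}$, each meeting $S$ and centered in $J$. Order them so that $s_i:=s(w_i)$ is non-increasing.

By (7), the points $w_1,\dots,w_i$ are $(s_i/9)$-separated. Apply Lemma 1(a) to these points and to the pair $\{y,w_1\}$. Since $J\cup\{y\}$ is light, we get

$$
s_i\sqrt{\log(i+1)}\le Ct\qquad(1\le i\le p).\tag{9}
$$

Choose a probability measure $\mu_i$ on $S\cap B_{w_i}$ whose integrals are at most $2t$. Form a probability measure $\mu$ by giving $\mu_i$ the weight $1/(2i(i+1))$ and placing the remaining mass, at least $1/2$, at $y$. For $x\in S\cap B_{w_i}$, (8) gives

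$$
\mu(B(x,r))\ge\begin{cases}\mu_i(B(x,r))/(2i(i+1)),&r<4s_i,\\ 1/2,&4s_i\le r<8s_1,\\ 1,&r\ge8s_1.\end{cases}
$$

The integral at $x$ is therefore at most $2t+4s_i\sqrt{\log(2i(i+1))}+8s_1$, which is at most $Ct$ by (9). The integral at $y$ is at most $4s_1$. Thus $\gamma(S)\le2\gamma(S\cup\{y\})\le Ct$. $\square$

**Lemma 4.** *Let $y\in S$ and $2\le|S|\le2^n+1$. There are a set $T$ with $y\in T\subset S$ and a random $1$-Lipschitz function $\xi$ on $T$ with the following properties. The function $\xi$ is linear in a family of independent uniform signs, $\xi(y)=0$, and independent copies satisfy*

$$
\mathbb E\max_T\sum_{i=1}^n\xi_i\ge c\sqrt n\,\gamma(S).
$$

*Proof.* Take a separated tree for $S$ and put an independent sign on each edge. For a leaf $x$, let $\zeta(x)$ be the sum, along the path to $x$, of each edge's sign times the scale of its parent node. If two leaves split at $v$, their values differ by at most $2\ell_v(1+\frac14+\cdots)=\frac83\ell_v$. So $\zeta$ is $\frac83$-Lipschitz.

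Let $T$ consist of $y$ and the leaves, and let $y'$ be a leaf nearest to $y$. Put $\xi=\frac3{16}(\zeta-\zeta(y'))$ on the leaves, and $\xi(y)=0$. This function is $1$-Lipschitz, because $|\xi(x)|\le\frac12\rho(x,y')\le\rho(x,y)$ for every leaf $x$.

In a sum of $n$ copies, the edges carry independent sums of $n$ signs. The maximum of $N_v$ such sums has mean at least $c\sqrt{n\min\{n,\log N_v\}}$, by the standard lower bound on binomial tails. Since $\log N_v\le2n$, this is at least $c\sqrt{n\log N_v}$.

Descend from the root, always taking the edge with the largest sum. The edges below the current node are independent of the choices made so far. Therefore

$$
\mathbb E\max_x\sum_{i=1}^n\zeta_i(x)\ge c\sqrt n\ \mathbb E\sum_{v\in\text{path}}\ell_v\sqrt{\log N_v}\ge c\sqrt n\,\gamma(S).
$$

As $\mathbb E\zeta(y')=0$, the lemma follows. $\square$

Let $\mathcal A_n$ be the set of $a\in\mathbb R^{2n}$ with $\|a\|_1\le6n$ and with $|a_i|\ge1$ for at least $n$ indices.

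**Lemma 5.** *There is a universal power of two $K_1$ such that the following holds for every $n$. There are $1$-Lipschitz functions $h_1,\dots,h_{2n}$ on $\mathcal X$, vanishing at a common point, with*

$$
\sup_{\mathcal X}\sum_ia_ih_i\ge c\sqrt n\,\Gamma_{K_1n}\qquad\text{for all }a\in\mathcal A_n.
$$

*Proof.* Let $K_1\ge4$ be a power of two, to be fixed below, and put $N=K_1n/4$. We may assume $\Gamma_{K_1n}>0$. By Lemma 1(c), alternative (ii) of Lemma 3 would imply $\Gamma_{K_1n}\le C\sqrt{K_1}\,t$. So alternative (i) holds for $t=c\,\Gamma_{K_1n}/\sqrt{K_1}$.

Apply Lemma 4 to each of the resulting sets $S_j$. Take mutually independent copies $\xi_{j,i}$ for $j\le N$ and $i\le2n$, and define

$$
Q_j(a)=\frac1{\sqrt n\,\gamma(S_j)}\max_{T_j}\sum_ia_i\xi_{j,i},\qquad Q=\frac1N\sum_{j=1}^NQ_j .
$$

These functions of $a$ are non-negative, subadditive and positively homogeneous. The constants in the next three paragraphs do not depend on $K_1$.

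*A lower bound at a fixed vector.* The function $a\mapsto\mathbb EQ_j(a)$ is convex and even in each coordinate. It is therefore non-decreasing in each $|a_i|$, and Lemma 4 gives $\mathbb EQ_j(a)\ge c$ on $\mathcal A_n$.

The normalized sum defining $Q_j(a)$ is a vector-valued Rademacher sum. Its uniform norm is $\max\{Q_j(a),Q_j(-a)\}$, which has mean at most $2\,\mathbb EQ_j(a)$. The Kahane–Khintchine inequality thus gives $\mathbb EQ_j(a)^2\le C(\mathbb EQ_j(a))^2$. By Paley–Zygmund, $\Pr(Q_j(a)\ge c)\ge c$. Chernoff's inequality then gives a universal $c_1>0$ with

$$
\Pr(Q(a)<c_1)\le e^{-c_1N}\qquad(a\in\mathcal A_n).\tag{10}
$$

*A uniform upper bound.* If $\|a\|_2=\sqrt n$, Hoeffding's inequality and chaining bound the subgaussian norm of $Q_j(a)$ by a universal constant. Independence gives $\Pr(Q(a)>C)\le e^{-N}$. Apply this on a $(\sqrt n/2)$-net of that sphere with at most $5^{2n}$ points. By subadditivity and homogeneity, with probability at least $1-5^{2n}e^{-N}$,

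$$
Q(a)\le C_1\|a\|_2/\sqrt n\qquad\text{for all }a\in\mathbb R^{2n}.\tag{11}
$$

*A net of $\mathcal A_n$.* Tile $\mathbb R^{2n}$ by cubes of side $\theta=c_1/(4C_1)$. The cubes meeting $\mathcal A_n$ lie in the $\ell_1$ ball of radius $(6+2\theta)n$, whose volume is $(2(6+2\theta)n)^{2n}/(2n)!$. There are therefore at most $e^{Cn}$ of them. Choose one point of $\mathcal A_n$ in each.

Now fix $K_1$ so large that $e^{Cn-c_1N}+5^{2n}e^{-N}<1$ for all $n$. By (10), some outcome satisfies (11) and has $Q\ge c_1$ at all chosen points. For $a\in\mathcal A_n$, let $a'$ be the chosen point in its cube. Then

$$
Q(a)\ge Q(a')-Q(a'-a)\ge c_1-\sqrt2\,C_1\theta\ge c_1/2 .
$$

So for every $a\in\mathcal A_n$, some $j$ has $Q_j(a)\ge c_1/2$.

For each $i$, extend $\xi_{j,i}$ from $T_j$ to $S_j$, glue these functions using decoupling, and divide by $18$. The resulting $h_i$ are $1$-Lipschitz and vanish at $y_1$. They satisfy $\sup\sum_ia_ih_i\ge c_1\sqrt n\,t/72$ for all $a\in\mathcal A_n$. $\square$

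To finish Theorem 1, use Lemma 5 with $n=m$. The class $\{h_1,\dots,h_{2m}\}$ is admissible. Let $D$ be its average, and let $\hat D=\sum_i\lambda_ih_i$ be a mixture of at most $m$ members. The vector $a_i=2m\lambda_i-1$ has at least $m$ coordinates equal to $-1$, and $\|a\|_1\le4m$. Hence $a\in\mathcal A_m$, and

$$
\|\hat D-D\|_\infty=\frac1{2m}\Big\|\sum_ia_ih_i\Big\|_\infty\ge c\,\frac{\Gamma_{K_1m}}{\sqrt m}.\qquad\square
$$

### 7.4 Proof of Theorem 2

*Upper bound.* If $m<K_0$, use $\mathsf U_m\le2\Delta\le6\Gamma_1$. Otherwise let $q$ be the largest power of two with $K_0q\le m$. Theorem 1 replaces the target by a mixture $\sum_i\lambda_ih_i$ of at most $m$ terms, with error at most $C\sqrt q\,\Gamma_q/m$ plus an arbitrarily small amount.

We round the numbers $m\lambda_i$ to adjacent integers while preserving their sum. Suppose $n\ge C_0$ of them are non-integers, with fractional parts $p_i$. Let $q$ now be the largest power of two with $C_0q\le n$, and let $t>\Gamma_q$. Apply Lemma 2 with $b_i=1/2$ and $z_i=2p_i-1$, and replace $p_i$ by $(1+z_i')/2$.

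At least $\eta n$ more coefficients become integers. The change in the unnormalized sum is at most $C\sqrt n\,t$ on the net. The change is $n$-Lipschitz, so on all of $\mathcal X$ it is at most $C\sqrt n\,t+3nt/\sqrt q\le C\sqrt q\,t$.

Each value of $q$ is used at most $C$ times. When fewer than $C_0$ non-integers remain, round them in any way that preserves the sum. This costs at most $C_0\Delta\le C\Gamma_1$. Add the errors, divide by $m$, and let each $t$ decrease to $\Gamma_q$.

*Lower bound.* The class consisting of the constants $0$ and $\Delta$ shows that $\mathsf U_m\ge\Delta/(2m)$. Since $\Gamma_q\le\Delta\sqrt q$, this handles the terms with $2^j<K_1$.

Otherwise write $2^j=K_1n\le m$ and take the functions of Lemma 5. Consider the admissible class

$$
\{0\}\cup\{(h_i+\Delta)/2:\ i\le2n\}.
$$

Let the target give weight $1/(2m)$ to each of the last $2n$ functions and the remaining weight to $0$. A uniform mixture that uses the $i$th function $n_i$ times has error

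$$
\frac1{4m}\sum_ia_i(h_i+\Delta),\qquad a_i=2n_i-1.
$$

If $\sum_in_i>2n$, the error at the common zero of the $h_i$ is at least $n\Delta/(2m)\ge c\sqrt n\,\Gamma_{K_1n}/m$. Otherwise $a\in\mathcal A_n$, and Lemma 5 shows that the error has oscillation at least $c\sqrt n\,\Gamma_{K_1n}/m$. Its uniform norm is at least half its oscillation. $\square$

### 7.5 Proofs of Corollary 1 and Example 1

*Corollary 1.* Take $L=1$ and a nonempty $A\subset\mathcal X$. The majorizing measure theorem gives $\gamma^{(m)}(A)\le Cw(A)$.

For the converse, let $K$ be the closed convex hull of $A-A$. A volume argument in its span gives $P\subset A-A$ with $|P|\le5^k$ and $A-A\subset P+K/2$. Thus $w(K)\le2w(P)$. Choose $S\subset A$ with $P\subset S-S$ and $|S|\le2\cdot5^k\le2^{4k}$. By Lemma 1(c),

$$
w(A)\le2w(S)\le C\gamma^{(4k)}(A)\le C\gamma^{(k)}(A)\le C\gamma^{(m)}(A).\qquad\square
$$

*Example 1.* Put $T^2=\sum_i\min\{a_i,\theta\}^2$. Write $\mathcal X_I$ for the ellipsoid in the coordinates $I$. Its Gaussian width is of order $(\sum_{i\in I}a_i^2)^{1/2}$.

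For the upper bound take $I=\{i:a_i>3\theta\}$. By volume, $\mathcal X_I$ is covered by at most $\prod_{i\in I}(a_i/\theta)\le m$ balls of radius $3\theta$. Their preimages in $\mathcal X$ have width at most $3\theta\sqrt{|I|}+w(\mathcal X_{I^c})\le CT$.

For the lower bound take $I=\{i:a_i\ge\theta\}$. By volume, $\frac12\mathcal X_I$ contains at least $2^{|I|}m$ points that are $(\theta/4)$-separated. Above each such point, $\mathcal X$ contains a copy of $\frac12\mathcal X_{I^c}$, which we call a fiber.

Suppose $m$ sets of width at most $t$ cover $\mathcal X$. By Sudakov's inequality, each meets at most $e^{Ct^2/\theta^2}$ fibers. Counting incidences shows that $\theta\sqrt{|I|}\le Ct$, and that some fiber meets at most $e^{Ct^2/\theta^2}$ of the sets. That fiber has radius at most $\theta$, so Gaussian concentration bounds its width by $t+C\theta\sqrt{t^2/\theta^2}\le Ct$. Hence $T\le Ct$.

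Corollary 1 now gives $\Gamma_m\asymp T$ for $m\ge k$. Multiplying $m$ by a constant changes $\theta$ by at most that constant, so Theorem 1 completes the proof. $\square$

### 7.6 Proof of Theorem 3

Rescale so that $L=R=1$. Put $\delta_m=\min\{M,m^{-1/k}\}$ and $H_m=k+\log_+(M^{-k}/m)$. We claim that

$$
\Gamma_m\asymp\delta_m\sqrt{\min\{m,H_m\}}=\sqrt m\,\varepsilon_m .\tag{12}
$$

The ball contains at least $(e/\delta_m)^k=me^{H_m}$ points that are $(\delta_m/e)$-separated. In any cover by $m$ sets, one set contains at least $e^{H_m}$ of them. Keeping at most $2^m$ of these and applying Lemma 1(a) proves the lower bound.

For the upper bound, a finite subset of a Euclidean ball of radius $r$ has $\gamma\le Cr\sqrt k$, since truncating the metric only decreases $\gamma$. There are two cases.

- If $m^{-1/k}\le M$, cover the domain by $m$ Euclidean balls of radius $3m^{-1/k}$. Each has $\gamma^{(m)}\le C\delta_m\sqrt k$.
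- Otherwise cover it by $N\le(3/M)^k$ Euclidean balls of radius $M$, and distribute these evenly among $m$ groups. The space has diameter $2M$, so averaging the measures within a group gives $\gamma^{(m)}\le CM\sqrt k+2M\sqrt{\log\lceil N/m\rceil}\le CM\sqrt{H_m}$.

In both cases the pieces have diameter at most $6\delta_m$, so $\gamma^{(m)}\le6\delta_m\sqrt m$ as well. This proves (12).

Doubling $m$ changes $\varepsilon_m$ by at most a universal factor. Theorem 1 therefore gives $\mathsf E_m\asymp\varepsilon_m$, where for $m<K_0$ we use $\mathsf E_m\le4M$.

For $k\ge3$ and $n\le m$, we have $\delta_n\le(m/n)^{1/3}\delta_m$ and $H_n\le(1+\log(m/n))H_m$. Consequently,

$$
n\varepsilon_n\le(n/m)^{1/6}\sqrt{1+\log(m/n)}\;m\varepsilon_m .
$$

Summing over dyadic $n$ in Theorem 2 gives $\mathsf U_m\le C\varepsilon_m$.

For $M=1$, the terms in Theorem 2 have order $2^{-j/2}$ when $k=1$ and order one when $k=2$. This proves all remaining statements except the planar lower bound, which follows from (13) below. $\square$

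### 7.7 Proof of Theorem 4

*Upper bound.* Let $\mu$ be the average of the data and generator distributions, and let $D=\sum_i\lambda_ih_i$. We round $z=(m\lambda_i)_i$ by a martingale that preserves $\sum_iz_i=m$.

Suppose $n$ coordinates are non-integers, so that $n\ge2$. We claim there is a unit vector $v$, supported on these coordinates, with

$$
\sum_iv_i=0,\qquad\Big\|\sum_iv_ih_i\Big\|_{L^2(\mu)}^2\le8r_{\lceil n/4\rceil}^2 .
$$

For $n\le3$, take the normalized difference of two coordinate vectors and use $|h_i|\le\Delta\le2r_1$.

For $n\ge4$, put $q=\lceil n/4\rceil$ and let $\pi$ be a measurable nearest-point map onto an optimal $q$-point net. Require that $\sum_iv_i=0$ and that $\sum_iv_ih_i$ vanish on the net. These conditions define a subspace of dimension at least $n/4$. On it, $\sum_iv_ih_i=\sum_iv_i(h_i-h_i\circ\pi)$. The squared $L^2(\mu)$ norm is thus a quadratic form of trace at most $nr_q^2$, and its smallest eigenvalue is at most $4r_q^2$. This proves the claim.

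Move from $z$ along $v$ or $-v$ until another coordinate first becomes an integer. Choose the probabilities of the two directions so that the step has mean zero. The process ends at non-negative integers summing to $m$. It therefore produces a random uniform mixture $\hat D$ with $\mathbb E\hat D=D$.

Let $p_i$ be the fractional part of $z_i$. The potential $\sum_ip_i(1-p_i)$ is at most $\min\{m,n\}$. Its expected decrease in a step equals the expected squared length of the step. Hence the expected squared lengths total at most $m$ over the steps with $n\ge m$. They total at most $2^{j+1}$ over the steps with $2^j\le n<2^{j+1}$. Orthogonality of martingale increments and monotonicity of $r_n$ give

$$
m^2\,\mathbb E\|\hat D-D\|_{L^2(\mu)}^2\le8m\,r_{\lceil m/4\rceil}^2+8\sum_{1\le2^j<m}2^{j+1}r_{\lceil2^j/4\rceil}^2\le C\sum_{n=1}^mr_n^2 .
$$

In Taylor's formula for (4), the linear term has mean zero. Thus, for every $b$,

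$$
\mathbb EV(\hat D+b)\ge V(D+b)-\beta\,\mathbb E\|\hat D-D\|_{L^2(\mu)}^2 .
$$

This proves the first statement. On the unit ball $r_n\le3n^{-1/k}$, which gives the upper bound $C\tau_k(m)$ for vanilla GAN.

*Lower bound.* We construct a probability measure $\mu$ and $1$-Lipschitz functions $g_1,\dots,g_{2m}$ bounded by $1/2$. They will be orthogonal and mean zero in $L^2(\mu)$, with $\sum_i\|g_i\|_{L^2(\mu)}^2\ge cm^2\tau_k(m)$.

- For $k\le2$, let $\mu$ be uniform on $[0,\frac12]^k$. Take the functions $\cos(4\pi\langle\nu,x\rangle)/(4\pi\|\nu\|_2)$ for the $2m$ shortest vectors $\nu$ with positive integer coordinates. In the plane, $\sum_\nu\|\nu\|_2^{-2}\ge c\log(2m)$.
- For $k\ge3$, take a power of two $N\in(2m,4m]$. Let $\mu$ be uniform on $N$ points of the ball that are separated by $\delta=N^{-1/k}$. Take $2m$ nonconstant Walsh functions on these points, multiply them by $\delta/2$, and extend and truncate them.

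Let $\bar g$ be the average of the $g_i$. A uniform $m$-mixture with multiplicities $n_i$ satisfies $\hat D-\bar g=\frac1m\sum_i(n_i-\frac12)g_i$. So for every constant $b$,

$$
\|\hat D-\bar g+b\|_{L^2(\mu)}^2\ge\frac1{4m^2}\sum_i\|g_i\|_{L^2(\mu)}^2\ge c\,\tau_k(m).\tag{13}
$$

Choose $|b_0|\le1/2$ so that $D^*=\bar g+b_0$ satisfies $\mathbb E_\mu\sigma(D^*)=1/2$. Let the data and generator distributions have densities $2\sigma(D^*)$ and $2\sigma(-D^*)$ with respect to $\mu$. Since $|D^*|\le1$, Pinsker's inequality for Bernoulli distributions gives

$$
V(D^*)-V(D)\ge4\,\mathbb E_\mu(\sigma(D)-\sigma(D^*))^2\ge c\,\mathbb E_\mu\min\{1,(D-D^*)^2\}.
$$

Take $D=\hat D+b$. If $|b-b_0|>2$, then $|D-D^*|\ge1$ everywhere and the right side is a universal constant. Otherwise $|D-D^*|\le3$, and (13) bounds the right side below by $c\tau_k(m)$. $\square$

### 7.8 Proof of Theorem 5

*Upper bound.* Suppose $\|\hat D-D\|_\infty\le\epsilon$. Since $f^*$ is non-decreasing, $V(\hat D+b-\epsilon)\ge V(D+b)-2\epsilon$. Hence $\operatorname{gap}_m\le2\mathsf U_m$, and Theorem 3 applies.

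*Lower bound.* Let $e_1$ be a unit vector, and put $B'=B(e_1/16,1/64)$ and $x_1=e_1/8$. Apply Lemma 5 on $B'$ with $n=m$. This gives $h_1,\dots,h_{2m}$ vanishing at some $y\in B'$.

These functions are bounded by $2/64$, while $0$ and $x_1$ are at distance $3/64$ from $B'$. We can therefore extend them to $1$-Lipschitz functions on $\mathcal X$ that also vanish at $0$ and $x_1$. Let $\bar h$ be their average, and define

$$
v(x)=\min\{\|x\|_2,1/8\}^2-\|y\|_2^2,\qquad D_0=(f^*)^{-1}\circ v,\qquad s=(f^*)'\circ D_0 .
$$

For the quadratic Wasserstein objective $s=1$, and for the Jensen–Shannon objective $s=2e^{2v}-1$. Since $|v|\le1/64$, we have $0.9\le s\le1.1$ in both cases. It follows that $D_0$ is $\frac12$-Lipschitz. The members of

$$
\mathcal F=\{D_0+\tfrac14(h_i-\bar h):i\le2m\}
$$

are thus $1$-Lipschitz and vanish at $y$. So $\mathcal F$ is admissible, and $D_0\in\operatorname{conv}\mathcal F$.

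Take $P_{\mathbf X}=\delta_y$ and $P_{G(\mathbf Z)}=\delta_0$. Then $V(D_0)=\|y\|_2^2$. Every uniform $m$-mixture has the form $D_0+\hat h$, where $\hat h=\frac1{8m}\sum_i(2n_i-1)h_i$. Lemma 5 and (12), applied to $B'$, give

$$
\epsilon:=\sup_{B'}\hat h\ge c\sqrt k\,m^{-1/2-1/k}.
$$

By convexity, $f^*(D_0+\hat h+b)\ge v+s(\hat h+b)$. Restricting the supremum in (5) to $\|x\|_2\le1/8$ yields

$$
V(D_0)-V(D_0+\hat h+b)\ge\sup_{\|x\|_2\le1/8}\big\{s(x)\hat h(x)+(s(x)-1)b\big\}.\tag{14}
$$

For the quadratic Wasserstein objective, the right side is at least $\epsilon$.

For the Jensen–Shannon objective, $3/64\le\|y\|_2\le5/64$ implies $s(0)\le1-c$ and $s(x_1)\ge1+c$. Since $\hat h$ vanishes at these two points, the right side of (14) is at least $c|b|$. Evaluating it on $B'$ shows that it is also at least $0.9\epsilon-0.1|b|$. Together these bounds give at least $c\epsilon$ for every $b$, which proves the theorem. $\square$
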